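# Data and Model Privacy in DeepPrivate: A Short Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning from confidential data calls for privacy guarantees that are easy to verify. The DeepPrivate protocol of Relan, Jiang, Li, Raynor and Kannan splits a dataset into $K$ parts and trains a neural network on $N\ge 9(K+T-1)+1$ honest-but-curious workers, helped by a trusted initializer. Its main theorem says that any $T$ workers learn nothing about the data or the model, when secure truncation is counted only through its output shares. We give a short proof in the same setting, using only univariate interpolation and the chain rule of probability. The proof covers the data and the weights of all layers jointly, and yields learner-side privacy as a corollary. We also prove the correctness theorem, for fields large enough to avoid wraparound.**

## I. Introduction

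Private distributed training lets a group of workers fit a model to data that they may not see. DeepPrivate [11] does this for deep neural networks (DNNs) by alternating between two representations. Values are stored as Shamir secret shares, and gradients are computed on Lagrange encodings, which have $1/K$ of the size of the dataset. The main theorem [11, Theorem 3, restated as Theorem 6] is that the messages received by $T$ colluding workers are independent of the data and of the trained weights.

Each representation is private by itself. The difficulty is that the conversions between them use the same random pads in many messages. The proof in [11] tracks these dependencies. It sorts the messages into bundles, rewrites the bundles with two commutation lemmas, and factorizes their distribution along dependency graphs.

We show that this bookkeeping can be dropped. A message that can be computed from other information needs no independence argument. A coalition of $T$ workers has $T$ values of every Shamir polynomial, so one further value determines the whole polynomial. Once the messages determined in this way are set aside, each step leaves only a uniformly random tuple.

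The resulting proof has the following features:

- It consists of three short cases, one for each kind of step in the protocol.
- It uses no commutation lemma, dependency graph or general composition theorem.
- It treats all iterations and layers at once, and proves independence from the data and the model jointly.

We follow [11] in counting only the output shares of the truncation subprotocol. Appendix C, which the main proof does not use, explains why the subprotocol chosen in [11] needs this convention. It also shows how a different subprotocol removes the convention for fixed-point step sizes.

### Related works

DeepPrivate extends COPML [13], which combines Shamir sharing [12] with Lagrange coding [14], a form of packed secret sharing [7]. COPML argues statistical privacy from the privacy of its building blocks. Its workers share their gradients in the ordinary way, so that argument does not address the correlated pads that DeepPrivate uses in this step. Other information-theoretically private training protocols appear in [2, 15], and Kim et al. [9] prove privacy of the joint view in a different multiparty protocol by a coupling. We know of no proof of the DeepPrivate theorems other than the one in [11].

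Our tools are classical. Recovering a sharing from its secret and $T$ shares is the usual way to simulate the output stage of the BGW protocol [3]; see [1, 5], which also analyze views step by step. Viewing messages as the rows and columns of a bivariate polynomial comes from verifiable secret sharing [1, 3]. The two bivariate polynomials below are implicit in Lemmas 4 and 5 of [11]. Our contribution is to observe that the output-stage argument alone handles both conversions in DeepPrivate.

## II. Secure Distributed DNN Training

### A. System and Threat Models

The parties are the data owners, $N$ workers, a Learner, and a Trusted Initializer (TI) who distributes data-independent randomness. Channels are private and all parties follow the protocol. Up to $T$ workers may pool what they see. The Learner colludes with nobody. Throughout, $K,T\ge1$ and

$$N\ \ge\ P\triangleq 9(K+T-1)+1 .$$

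### B. DNN Architecture

Layers are trained one after another, each for $R$ iterations. The input of a layer is $D=(X,Y)$, with a $d\times m$ feature matrix $X$ and an $\ell\times m$ label matrix $Y$. Its weights are $\theta=(W,V)$, of sizes $h\times d$ and $\ell\times h$. Write $\circ$ for the entrywise product and $\|\cdot\|$ for the entrywise Euclidean norm, and put

$$Z=WX,\qquad E=V(Z\circ Z)-Y,\qquad C=\tfrac1{2m}\|E\|^2 .$$

The scaled gradient of the loss $C$ is

$$f(D,\theta)\triangleq m\Big(\frac{\partial C}{\partial W},\frac{\partial C}{\partial V}\Big)=\Big(2\big[(V^\top E)\circ Z\big]X^\top,\ E\,(Z\circ Z)^\top\Big).$$

Since $Z$ has degree 2 and $E$ has degree 5, the polynomial $f$ has degree 9. It is a sum over data points. Splitting the columns of $D$ into $K$ equal blocks therefore gives

$$f(D,\theta)=\sum_{k\in[K]}f(D_k,\theta). \tag{1}$$

Data and weights are quantized to integers. Scale factors are suppressed until Appendix D.

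## III. Building Blocks and Notation

We work over $\mathbb F_p$ for an odd prime $p$, reading field elements as integers in $(-p/2,p/2)$ when rounding. The public points $\lambda_1,\dots,\lambda_N$ are distinct and nonzero. The public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{K+T}$ are distinct. Polynomials may have coefficients in any finite-dimensional vector space over $\mathbb F_p$.

### A. Interpolation

Evaluation at $n$ distinct points is a bijection from polynomials of degree less than $n$ to $n$-tuples of values. Taking $n=k+T$ and fixing $k$ of the values gives:

**(I)** *If $g$ is uniform among the polynomials of degree less than $k+T$ with prescribed values at $k$ points, then its values at any $T$ other points are jointly uniform.*

We write $m_1(v),\dots,m_{K+T}(v)$ for the Lagrange basis at $\beta_1,\dots,\beta_{K+T}$.

### B. Shamir Secret Sharing

A *sharing* of $x$ is a polynomial $S(u)$ of degree at most $T$ with $S(0)=x$. Worker $j$ holds the *share* $S(\lambda_j)$. Linear combinations of sharings are computed locally. A sharing is *fresh* if its other $T$ coefficients are newly drawn, independent, uniform pads. To *deal* $x$ is to hand out the shares of a fresh sharing of $x$.

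## IV. DeepPrivate Protocol

We restate the protocol of [11, Section IV], collecting the messages of each conversion into one bivariate polynomial.

### A. Secret Sharing

The owners deal their data. The initial weights $\theta_0$ of each layer are also dealt.

### B. Dataset and Weight Encoding

An *encoding* starts from sharings $S_1,\dots,S_K$ of values $x_1,\dots,x_K$. The TI draws uniform pads $B_{K+1},\dots,B_{K+T}$ and deals them by fresh sharings $S_{K+1},\dots,S_{K+T}$. Define

$$F(u,v)=\sum_{k\in[K+T]}m_k(v)S_k(u),\qquad L(v)=F(0,v). \tag{2}$$

Thus $L$ has degree less than $K+T$, and its values at the points $\beta_k$ are $x_1,\dots,x_K,B_{K+1},\dots,B_{K+T}$. Worker $j$ computes $F(\lambda_j,\alpha_i)$ from its shares and sends it to worker $i$, who interpolates in $u$ to obtain $L(\alpha_i)$.

The data are encoded once per layer, with $x_k=D_k$, giving $L_D$. The weights are encoded in every iteration, with $S_1=\dots=S_K$ the sharing of $\theta_r$, giving $L_\theta$.

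### C. Local Computations, Resharing and Decoding

Let $q(v)=f(L_D(v),L_\theta(v))$. Worker $j$ computes $q(\alpha_j)$ from its two encodings.

For the *resharing*, the TI draws independent uniform polynomials $A_1(v),\dots,A_T(v)$ of degree less than $P$, and gives their values at $\alpha_j$ to worker $j$. (In [11, (32)] these pads are specified, equivalently, by uniform values at $P$ points.) Define

$$H(u,v)=q(v)+\sum_{t\in[T]}A_t(v)u^t. \tag{3}$$

Worker $j$ sends $H(\lambda_i,\alpha_j)$ to worker $i$. Worker $i$ interpolates in $v$ and keeps $\sum_{k\in[K]}H(\lambda_i,\beta_k)$ as its share of the scaled gradient $G$.

### D. Model Update

Let $\gamma=\eta/m$, where $\eta$ is the learning rate. Secure truncation turns the sharing of $G$ into a fresh sharing of the randomly rounded value $\lfloor\gamma G+\omega_r\rfloor$. The floor is entrywise, and the *rounding coins* $\omega_r$ have independent entries uniform on $[0,1)$. The workers subtract the result from their sharing of $\theta_r$.

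As in [11, Appendix B, (43)], a worker sees only its output share of this subprotocol. Truncation therefore counts as a dealing.

### E. Sending Results and Moving to the Next Layer

After $R$ iterations, the workers send their shares of $W_R$ to the Learner. They keep their shares of the labels, and compute a sharing of the next features $(W_RX)\circ(W_RX)$ by two BGW multiplications.

We use multiplication in the form given in [8]. For sharings $S$ and $S'$, worker $j$ deals $S(\lambda_j)S'(\lambda_j)$ by a fresh sharing $Q_j$. The result is $\sum_jc_jQ_j$, where the public coefficients $c_j$ satisfy $g(0)=\sum_jc_jg(\lambda_j)$ whenever $\deg g<N$.

## V. Correctness and Privacy Guarantees

Let $\Omega$ consist of the owners' data, the initial weights of all layers, and all rounding coins. The data and initial weights may have any joint distribution. The rounding coins are independent of them, and all pads are independent of $\Omega$. The theorems concern the protocol of Section IV and are numbered as in [11].

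**Theorem 1.** *Let $N\ge9(K+T-1)+1$. In every layer, the workers obtain sharings of the layer's input $D$ and of the iterates*

$$\theta_{r+1}=\theta_r-\lfloor\gamma f(D,\theta_r)+\omega_r\rfloor \tag{4}$$

*over $\mathbb F_p$. In particular, these values are functions of $\Omega$. If $p$ is large enough that the inputs, weights and scaled gradients never wrap around, then*

$$V_{r+1}=V_r-\eta\frac{\partial C}{\partial V_r}+n_r^V,\qquad W_{r+1}=W_r-\eta\frac{\partial C}{\partial W_r}+n_r^W,$$

*where each noise term has mean zero and expected squared norm at most $\sigma^2=h\max(d,\ell)/4$.*

The proof is in Appendix A.

### A. Learner Side Privacy

The Learner's guarantee follows from that of the workers, Theorem 3 below.

**Theorem 2.** *For each layer, if $S$ is the sharing of $W_R$ sent to the Learner, then*

$$\mathbf P\big(\Omega\mid (S(\lambda_j))_{j\in[N]}\big)=\mathbf P(\Omega\mid W_R).$$

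*In particular, this holds with the data in place of $\Omega$. It also holds for the shares and final weights of all layers taken together.*

*Proof.* By interpolation, the $N$ shares and the pair $\big(W_R,(S(\lambda_j))_{j\in[T]}\big)$ determine each other. The first component is a function of $\Omega$. The second is independent of $\Omega$ by Theorem 3, so it can be dropped from the conditioning. The same argument applies to all layers together. □

### B. Client Side Privacy

The *view* $\mathcal M_{\mathcal C}$ of a set $\mathcal C$ of workers consists of all messages addressed to its members and all pads they draw themselves, over all iterations and layers.

**Theorem 3 (main theorem).** *Let $N\ge9(K+T-1)+1$, with truncation counted as in Section IV-D. For every set $\mathcal C$ of at most $T$ workers, $\mathcal M_{\mathcal C}$ is independent of $\Omega$. In particular, for every layer,*

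$$\mathbf P(W_R\mid\mathcal M_{\mathcal C})=\mathbf P(W_R),\qquad \mathbf P(D\mid\mathcal M_{\mathcal C})=\mathbf P(D).$$

The proof is in Appendix B. Its idea is that the two conversions mirror each other. Let $|\mathcal C|=T$, and let $\Phi$ be $F$ or $H$. The coalition sees the *rows* $\Phi(\lambda_i,v)$ and the *columns* $\Phi(u,\alpha_i)$ for $i\in\mathcal C$. A column has degree at most $T$ and crosses all $T$ rows, so it is determined by the rows and its constant term.

In an encoding, the rows come from the coalition's shares and the constant terms are uniform. In a resharing, the constant terms are the coalition's own results and the rows are uniform.

## VI. Comparison of the Proofs

Table I lists what each proof of Theorem 3 requires. The saving comes from conditioning on all earlier pads. They are then constants, and it no longer matters which messages have them in common.

TABLE I. Ingredients of the two proofs of client-side privacy.

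| | Proof in [11] | This proof |
|---|---|---|
| Algebra | Interpolation and two commutation lemmas | Interpolation |
| Reused pads | Five families of bundles, three dependency graphs | Not tracked |
| Joint distribution | Factorized for selected pairs of bundles, the rest by analogy | One use of the chain rule |
| Several layers | Separate informal argument | Covered by the same three cases |

## VII. Conclusion

The privacy of DeepPrivate rests on the fact that $T$ shares and the secret determine a sharing. The privacy proof uses nothing about $f$ except its degree. It therefore applies to other polynomial gradients, with 9 replaced by their degree, as long as $N>2T$.

## Appendix A: Correctness Proof

*Proof of Theorem 1.* Suppose that the workers hold sharings of $D$ and $\theta_r$, as they do at the start. The polynomial $F(u,\alpha_i)$ has degree at most $T$, so any $T+1$ messages give worker $i$ its encoding. Since $\deg q\le9(K+T-1)<P\le N$, any $P$ messages give it $H(\lambda_i,v)$. The polynomial $\sum_{k\in[K]}H(u,\beta_k)$ has degree at most $T$, and by (1) its constant term is

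$$\sum_{k\in[K]}q(\beta_k)=\sum_{k\in[K]}f(D_k,\theta_r)=f(D,\theta_r).$$

Truncation and subtraction now give a sharing of (4).

In a multiplication, $\deg(SS')\le2T<N$, so $\sum_jc_jQ_j$ is a sharing of $S(0)S'(0)$. The next layer therefore starts with a sharing of its input. The first claim follows by induction.

Without wraparound, (4) holds over the integers, and $\gamma f=\eta\,\partial C/\partial\theta$. Each noise entry has the form $y-\lfloor y+\omega\rfloor$, with $\omega$ uniform on $[0,1)$ and independent of $y$. Given $y$, the variable $\lfloor y+\omega\rfloor-\lfloor y\rfloor$ is Bernoulli with mean $y-\lfloor y\rfloor$. So the noise entry has mean zero and second moment at most $1/4$. Summing over the $hd$ entries of $W$, or the $h\ell$ entries of $V$, gives the bound. □

## Appendix B: Client-Side Privacy Proof

*Proof of Theorem 3.* Enlarging $\mathcal C$ only adds to its view, so assume $|\mathcal C|=T$. The view arises from a fixed sequence of dealings, encodings and resharings. We count the TI's pads and messages as part of the step they serve.

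Let $M_s$ be what $\mathcal C$ sees in step $s$. The *past* of step $s$ consists of $\Omega$ and all pads of earlier steps. It determines everything computed so far, including the earlier view $M_{<s}$. It suffices to show that

$$\text{the law of }M_s\text{ given the past depends only on }M_{<s}. \tag{$*$}$$

Indeed, no factor of $\mathbf P(\mathcal M_{\mathcal C}\mid\Omega)=\prod_s\mathbf P(M_s\mid M_{<s},\Omega)$ then depends on $\Omega$.

To prove $(*)$, condition on the past. In each case we give a uniform tuple $U$ such that $M_s$ is a fixed function of $U$ and $M_{<s}$.

**1) Dealing** (inputs, truncation and multiplication). Let $U$ be the coalition's $T$ shares, which are uniform by (I). If the dealer is outside $\mathcal C$, then $M_s=U$. A dealer in $\mathcal C$ also sees the sharing polynomial. This is determined by $U$ and the dealt value, which the dealer computed from $M_{<s}$.

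**2) Encoding.** Let $U$ consist of $(L(\alpha_i))_{i\in\mathcal C}$ and the coalition's shares of the pads $B_k$. The first part is uniform by (I), because $L$ is uniform subject to $L(\beta_k)=x_k$ for $k\in[K]$. Given the $B_k$, and hence given $L$, the second part is uniform by (I). So $U$ is uniform.

Besides its shares of the $B_k$, worker $i\in\mathcal C$ receives values of $F(u,\alpha_i)$. This polynomial is determined by its values at $0$ and at the $T$ points $\lambda_j$, $j\in\mathcal C$. The first is $L(\alpha_i)$, which is in $U$. The others are computed by (2) from the coalition's shares, which are given by $U$ and $M_{<s}$.

**3) Resharing.** Let $U=(H(\lambda_j,v))_{j\in\mathcal C}$. By (3), $H$ is a fresh sharing of $q$ in the vector space of polynomials in $v$ of degree less than $P$. The tuple $U$ consists of $T$ of its shares, so it is uniform by (I).

The messages from workers to $\mathcal C$ are evaluations of $U$. The TI's messages to $i\in\mathcal C$ are coefficients of $H(u,\alpha_i)$. This polynomial is determined by its values at $0$ and at the $T$ points $\lambda_j$, $j\in\mathcal C$. The first is $q(\alpha_i)$, which worker $i$ computed from $M_{<s}$. The others are evaluations of $U$.

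This proves $(*)$, so $\mathcal M_{\mathcal C}$ is independent of $\Omega$. By Theorem 1, the input and weights of every layer are functions of $\Omega$. □

The proof also allows multiplication or truncation to be replaced by any subprotocol that outputs a sharing of the same value and is $T$-private in the sense of $(*)$.

## Appendix C: Secure Truncation

This appendix examines the convention of Section IV-D. Let $\gamma=a/2^b$ be a fixed-point number. Let $z$ be an entry of $G$, let $\omega$ be its rounding coin, and put $w=\lfloor2^b\omega\rfloor$. Then $w$ is a uniform $b$-bit integer, and the required output is

$$\lfloor\gamma z+\omega\rfloor=\lfloor(az+w)/2^b\rfloor. \tag{5}$$

We write $S[x]$ for the workers' sharing of $x$.

**The subprotocol used in [11].** Consider the protocol of Catrina and Saxena [4], with its masks dealt by the TI and $p$ large enough to avoid wraparound. It opens an integer $c=az+w+2^bw'$, where $w'$ is an independent bounded random integer. It outputs

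$$2^{-b}\big(aS[z]+S[w]-(c\bmod2^b)\big).$$

This is a sharing of (5), and it is fresh because $S[w]$ is. Section IV-D thus describes its output exactly.

The opened value hides $z$ only statistically, since $\mathbb E[c\mid z]$ varies with $z$. Moreover, $c$ and $z$ together determine the rounding, an issue raised for probabilistic truncation in [10]. Exact independence, here or in [11], therefore requires leaving $c$ out of the view.

**A subprotocol that needs no convention.** At a higher cost, one can mask over the whole field, as in the bit decomposition of [6].

1. The TI draws a uniform $\rho\in\mathbb F_p$ and deals it. The workers exchange their shares of $S[z]+S[\rho]$ and learn $c=z+\rho$.
2. The TI deals the bits of $\rho$ and of $w$.
3. Since $z=c-\rho$ in $\mathbb F_p$, schoolbook arithmetic gives a Boolean circuit that computes the bits of (5) modulo $p$ from those of $c$, $\rho$ and $w$. Its size is polynomial in the bit lengths of $p$ and $\gamma$. The workers evaluate it on sharings, using $1-x$ for NOT and the multiplication of Section IV-E for AND. They combine the output bits linearly into a sharing of (5).

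In step 1, let $U$ consist of $c$ and the coalition's shares of $\rho$. Given the past, $c$ is uniform, and given $\rho$ as well, the shares are uniform by (I). The opened polynomial is determined by $c$ and the coalition's $T$ shares of it. So $(*)$ holds.

Steps 2 and 3 consist of dealings and local computation, which case 1 of Appendix B covers. With this subprotocol, Theorems 1–3 hold with every truncation message included in the view.

## Appendix D: Quantization

Suppose that weights are stored at an integer scale $\mu$, features at an integer scale $\nu$, and labels at the matching scale $\mu^3\nu^2$. Both components of $f$ then have scale $\mu^5\nu^4$. Taking $\gamma=\eta/(m\mu^4\nu^4)$ gives Theorem 1 for the unscaled weights, with $\sigma^2$ divided by $\mu^2$.

In the next layer, $\nu$ becomes $(\mu\nu)^2$, and the workers rescale their label shares locally. The privacy proofs are unaffected.
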